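# Matching the Offline Optimum for Multi-Server Jobs of Unknown Size with O(K) Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online scheduling of multi-server jobs in slotted time, with preemption and migration allowed. Each job needs up to $K$ servers simultaneously. Its server need and weight are revealed on arrival, but its size (processing time) is learnt only when it departs. We ask how many servers of the same speed an online algorithm needs to perform as well as the optimal offline algorithm with $K$ servers. A linear number was known to suffice when all jobs have size one.

We give a deterministic algorithm that, with $25K$ servers, has weighted flow time at most that of the offline optimum for arbitrary sizes, needs and weights. More generally, with $5\ell K$ servers, for any integer $\ell\ge5$, its weighted waiting time is at most $5/\ell$ times the optimal one. A second algorithm is $O(\varepsilon^{-3})$-competitive for weighted waiting time with $(2+\varepsilon)K$ servers, for $0<\varepsilon\le1$. Hence, for fixed $\varepsilon$ and $M\ge(2+\varepsilon)K$ servers, the optimal waiting time ratio of deterministic algorithms that do not know the sizes is $\Theta(K/M)$. Without migration, a deterministic algorithm needs $\Omega(K\log\log K)$ servers to match the optimal flow time, even if it knows the sizes.

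## 1 Introduction

A job in a data center typically holds several servers at once and makes no progress with fewer. The multi-server job model captures this feature. There are $K$ servers, every job has a size and a server need, and the jobs processed together must have total need at most $K$. The usual objective is the flow time, the total time that jobs spend in the system.

The model has mostly been studied with stochastic inputs. Under Poisson arrivals and divisibility conditions on the needs, ServerFilling has a mean flow time close to that of a single fast FCFS server [1], and ServerFilling-SRPT is optimal in heavy traffic [2]. Waiting times in many-server scaling regimes are analysed in [3].

For worst-case inputs, Fox and Korupolu [4] showed that no online algorithm has a bounded competitive ratio for weighted flow time without extra resources. With known sizes, they gave an $O(1/\varepsilon)$-competitive algorithm that uses $2+\varepsilon$ times the capacity. Vaze [5] showed that the competitive ratio is $\Omega(K)$ even for unit sizes and needs that are powers of $2$. He also showed that, for unit sizes, an online algorithm with $2K$ servers has flow time no larger than the offline optimum with $K$ servers. He asked how many extra servers such a guarantee requires, and noted that his approach does not give it for unequal sizes.

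Unequal sizes change the nature of this question. With *faster* servers [6, 7], an algorithm can recover the time that it lost earlier, and on one server speed $2$ matches the optimum even with unknown sizes [8]. With *more* servers, a job that has been delayed never catches up. The sum of the sizes is part of every schedule's flow time, and it can be nearly all of it. Matching the optimum therefore means matching its *waiting time*, which can be arbitrarily small in comparison.

For jobs that need a single server, $(1+\varepsilon)K$ servers give a constant ratio for flow time [9]. The closest result to ours is by Chan, Lam and Liu [10], who also argue through waiting times. For single-server jobs of known size, they obtain ratio $1$ for flow time and stretch with $O(K)$ servers, and a constant ratio for weighted flow time. We are not aware of an earlier ratio of $1$ with $O(K)$ unit-speed servers for arbitrary weights, for unknown sizes, or for multi-server jobs of unequal size. In this paper we obtain it for all three at once.

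Our analysis uses prices, in the tradition of dual fitting for flow time [11, 12, 13]. Jäger, Lindermayr and Zondervan [14] isolated the principle that we build on. If the price of a job never increases, and the job pays at most its weight per unit time, then its payments can be charged to any other schedule. They price a job by the weight of the jobs that arrived no later than it. Serving the latest arrivals first goes back to LAPS [15]. These works bound the flow time with faster servers. We need prices that can be charged to the optimal waiting time alone, and a way to push the resulting ratio below $1$.

### 1.1 Our Contributions

All results are for the slotted model of Section 2, in which sizes are integers and preemption is free. Migration is free except in the last item.

- We propose a deterministic algorithm, **Credit**, that does not know the sizes. With $25K$ servers, its weighted flow time is at most that of the offline optimum with $K$ servers, for arbitrary sizes, needs and weights. With $5\ell K$ servers, for an integer $\ell\ge5$, its weighted waiting time is at most $5/\ell$ times the optimal one (Theorem 4). This answers the question of [5] for general jobs, up to a constant factor.

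- We propose a second such algorithm, **Auction**, for a small number of extra servers. If all needs are at most $s_{\max}\le K$ and $0<\varepsilon\le1$, it is $O(\varepsilon^{-3})$-competitive for weighted waiting time with $\lceil(1+\varepsilon)K\rceil+s_{\max}-1$ servers (Theorem 9). To our knowledge this is new even for single-server jobs, where the number of servers is $\lceil(1+\varepsilon)K\rceil$.

- Together with standard lower bounds, these results give the order of the best waiting time ratio of deterministic algorithms that do not know the sizes. It is infinite for $M<2K$ servers, finite for $M\ge 2K$, and $\Theta(K/M)$ for $M\ge(2+\varepsilon)K$ with $\varepsilon$ fixed (Corollary 12).

- We show that migration cannot be dropped. Without it, a deterministic algorithm needs $\Omega(K\log\log K)$ servers to match the optimal flow time, even with known sizes, unit weights and needs that are powers of $2$ (Theorem 2).

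We do not determine the exact number of servers needed for ratio $1$. For deterministic algorithms with unknown sizes, our bounds place it between $2K$ and $25K$.

## 2 System Model

Time is slotted, and the input is a finite set of jobs. Job $j$ arrives at the start of slot $a_j$. It has a size $w_j\in\mathbb N$, a server need $s_j\in\{1,\dots,s_{\max}\}$ with $s_{\max}\le K$, and a weight $h_j>0$. The setting of [5] has $h_j=1$. Jobs are numbered in order of arrival, with ties broken arbitrarily. We call $\rho_j=h_j/s_j$ the *density* of $j$. For a set $S$ of jobs, $s(S)$ and $h(S)$ denote its total need and total weight.

With $M$ servers, a set $S$ can be processed in a slot if $s(S)\le M$. Each job of $S$ then receives one unit of service. Job $j$ departs at the end of the slot $d_j$ in which it receives its $w_j$-th unit. Preemption and migration are allowed, but there is no time sharing within a slot. An online algorithm knows $K$, and learns $s_j$ and $h_j$ when $j$ arrives. It is *non-clairvoyant* if it learns $w_j$ only when $j$ departs.

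Under an algorithm $\mathcal A$, job $j$ has flow time $d_j-a_j+1$ and waiting time $D_j(\mathcal A)=d_j-a_j+1-w_j$. The weighted waiting time and the weighted flow time are

$$
D_{\mathcal A}=\sum_j h_jD_j(\mathcal A),\qquad F_{\mathcal A}=D_{\mathcal A}+\sum_j h_jw_j. \tag{1}
$$

The optimal offline algorithm $\mathsf{OPT}$ knows the whole input and has $K$ servers. By (1), it minimizes both objectives.

We say that $\mathcal A$ is $\mu$-competitive for waiting time if $D_{\mathcal A}\le\mu D_{\mathsf{OPT}}$ on every input, and similarly for flow time. A ratio $\mu$ for waiting time implies the ratio $\max\{1,\mu\}$ for flow time. In particular, $F_{\mathcal A}\le F_{\mathsf{OPT}}$ if and only if $D_{\mathcal A}\le D_{\mathsf{OPT}}$.

Let $R(t)$ be the set of jobs remaining with $\mathcal A$ at the start of slot $t$, including new arrivals. Let $P(t)$ be the set that $\mathcal A$ processes in slot $t$, and $P_{\mathsf{OPT}}(t)$ the set that $\mathsf{OPT}$ processes. A job is *young* at $t$ if $a_j\le t<a_j+w_j$. The set $Y(t)$ of young jobs depends only on the input, and $Y(t)\subseteq R(t)$. Each job is processed in exactly $w_j$ slots and is young in exactly $w_j$ slots, so

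$$
D_{\mathcal A}=\sum_t h\big(R(t)\setminus P(t)\big)=\sum_t h\big(R(t)\setminus Y(t)\big). \tag{2}
$$

Suppose that $\mathcal A$ processes $j$ in slots $t_1<\dots<t_{w_j}$, and let $t_0=a_j-1$. The set of slots $I_k=(t_{k-1},t_k]$ is the $k$-th *window* of $j$. The *credit* of $j$ in slot $t\in I_k$ is

$$
c_j(t)=\rho_j\,(t-t_{k-1}).
$$

Thus a job gains credit $\rho_j$ in every slot and loses all of it when it is processed. A non-clairvoyant algorithm knows $c_j(t)$ at the start of slot $t$.

## 3 WarmUp

We first show that two natural priority rules fail with $M=cK$ servers for every constant integer $c$, even with unit weights and known sizes.

**Smallest need first.** Let $K\ge2$. At slot $1$, release $M$ jobs of need $1$ and size $T$, and $N$ jobs of need $K$ and size $1$. The rule keeps the $N$ short jobs waiting for $T$ slots, at a cost of at least $NT$. With $K$ servers, processing the short jobs first costs at most $N^2+M(N+cT)$. The ratio is unbounded, as we see by letting $T$ and then $N$ grow.

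**Smallest remaining size times need first.** This is the order used for unequal sizes in [5]. Let $K$ be even. At slot $1$, release $K/2$ jobs of need $1$ and size $K$, and $2c$ jobs of need $K/2$ and size $1$. The rule fills all servers with the wide jobs in slot $1$, so its waiting time is $K/2$. With $K$ servers, one can give half of the servers to each kind of job, for a waiting time of $c(2c-1)$. The rule is therefore worse than $\mathsf{OPT}$ once $K\ge4c^2$.

An algorithm must thus protect both the short jobs and the dense jobs. Ours must do so without knowing which jobs are short.

## 4 Lower Bounds

The first theorem adapts the single-server arguments of Motwani, Phillips and Torng [16]. We include the proof to cover the slotted model.

**Theorem 1.** *Let $M\ge K$. The following hold even if $h_j=1$ and $s_j=K$ for all $j$.*

1. *With $M$ servers, the waiting time ratio of every algorithm, online or offline, is at least $K/M$. That of every deterministic non-clairvoyant algorithm is at least $2K/M$.*
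2. *If $M<2K$, every deterministic non-clairvoyant algorithm has an unbounded competitive ratio for flow time, and hence for waiting time.*

*Proof.* At most $m=\lfloor M/K\rfloor$ jobs can be processed in a slot. Release $N$ jobs at slot $1$. With unit sizes, the waiting time is at least $\sum_{i=0}^{N-1}\lfloor i/m\rfloor$, while $D_{\mathsf{OPT}}=N(N-1)/2$. The ratio of these quantities tends to $1/m$.

Against a deterministic non-clairvoyant $\mathcal A$, let no job depart in the first $T$ slots. If job $j$ received $x_j$ units in these slots, set $w_j=x_j+1$. Then $D_{\mathcal A}\ge(N-m)T$. Processing the jobs shortest first gives $D_{\mathsf{OPT}}\le(N-1)(mT+N)/2$. Letting $T$ and then $N$ grow gives the bound $2/m$.

For the second part, $m=1$. Use the same input with $T=N^2$. All jobs except a largest one have total size at most $(1-1/N)T+N-1<T$, so an offline algorithm can finish them by slot $T$. Now release one job of size $1$ in each of the next $U$ slots. In each of these slots $\mathcal A$ has at least $N+1$ remaining jobs, and the offline algorithm has at most $2$. Let $U$ and then $N$ grow. ∎

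An algorithm is *non-migratory* if it processes each job on the same set of servers whenever it processes that job.

**Theorem 2.** *Let $K$ be a sufficiently large power of $2$. A deterministic non-migratory online algorithm with $F_{\mathcal A}\le F_{\mathsf{OPT}}$ on all inputs needs $\Omega(K\log\log K)$ servers. This holds even if sizes are known on arrival, all weights are $1$, and all needs are powers of $2$.*

The proof is in the Appendix.

*Discussion:* Theorem 1 shows that a waiting time ratio of order $K/M$ is the best one can hope for. Theorem 2 shows that a deterministic algorithm that achieves it must move jobs between servers. We next give such an algorithm.

## 5 Algorithm: Credit

Fix an integer $\ell\ge5$, and let

$$
L=4\ell K,\qquad B=(\ell-2)K.
$$

For a set $S$ of jobs, let $S_{>\lambda}=\{j\in S:\rho_j>\lambda\}$, so that $h(S)=\int_0^\infty s(S_{>\lambda})\,d\lambda$. Define the *overflow* of $S$ as

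$$
E(S)=\int_0^\infty\big(s(S_{>\lambda})-B\big)^+\,d\lambda .
$$

This is the weight left out when $B$ servers are filled fractionally with the densest jobs of $S$. From the definition, $E$ is monotone under inclusion, and

$$
E(S\cup S')\le E(S)+h(S'). \tag{3}
$$

The *price* of a job $j\in R(t)$ is

$$
\beta_j(t)=\frac1L\,E\big(\{i\in R(t):i\le j\}\big).
$$

We set $\beta_j(t)=0$ after $j$ departs. No job with a smaller index arrives after slot $a_j$, so $\beta_j(t)$ is non-increasing for $t\ge a_j$. Within a slot, the prices of the remaining jobs are non-decreasing in the index. A job $j\in R(t)$ is *funded* if $c_j(t)\ge\beta_j(t)$.

**Algorithm Credit.** In each slot, process the jobs selected as follows.

1. Select funded jobs, latest arrival first, until their total need is at least $L$ or no funded job is left.
2. Among the other funded jobs, select jobs in order of decreasing density, until the total need selected in this step is at least $B$ or no funded job is left.
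3. Optionally, use idle servers for any other remaining jobs.

The first two steps use at most $L+B+2(s_{\max}-1)<5\ell K$ servers. The earliest remaining job has price $0$, so some job is processed whenever $R(t)\neq\emptyset$. Hence all jobs depart, and all sums below are finite.

**Example 3.** For illustration, take the smaller values $L=4$ and $B=2$. Let seven jobs of weight $1$ remain, with needs $2,1,1,2,2,2,2$ in order of arrival. Their prices are $0,\frac18,\frac14,\frac12,\frac34,1,\frac54$. If their credits are $\frac12,1,1,\frac12,1,1,\frac12$, then all but job $7$ are funded. Step 1 selects jobs $6$ and $5$, and step 2 selects jobs $2$ and $3$.

**Theorem 4.** *For every integer $\ell\ge5$, and for arbitrary sizes, needs and weights, the non-clairvoyant algorithm **Credit** with $5\ell K$ servers satisfies*

$$
D_{\mathbf{Credit}}\le\frac5\ell\,D_{\mathsf{OPT}}.
$$

*In particular, with $25K$ servers, $F_{\mathbf{Credit}}\le F_{\mathsf{OPT}}$.*

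For single-server jobs, the count above shows that $23K$ servers suffice for the last statement.

The idea is to think of a funded job as paying its price for each server that it uses. The waiting time of **Credit** is covered by the credit that jobs collect and the prices that they pay. We then charge $\mathsf{OPT}$ prices that are $\ell$ times higher and last $\ell$ times longer. Whether a job waits for these prices to fall or pays them, its cost is at least $\ell$ times as large. But $\mathsf{OPT}$ has only $K$ servers to pay for, so much of this cost must be waiting time.

### 5.1 Proof for Theorem 4

Write $\mathcal A$ for **Credit**. We state four lemmas, derive the theorem, and then prove the lemmas.

**Lemma 5.** *In every slot $t$, the funded jobs that are not processed have total weight at most $\sum_j s_j\beta_j(t)$, where the sum is over the jobs selected in step 1.*

For $t\ge a_j$, define the slowed clock of job $j$ by

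$$
\varphi_j(t)=a_j+\lfloor(t-a_j)/\ell\rfloor .
$$

The next lemma holds for every algorithm and every integer $\ell\ge1$. For $\ell=1$ it is a slotted, waiting time version of the payment bound of [14].

**Lemma 6.** *Fix a job $j$ and a non-increasing function $\beta(t)\ge0$ on $t\ge a_j$. Let $N$ be the number of slots $t$ with $j\in R(t)$ and $c_j(t)<\beta(t)$. Let $\Pi$ be the sum of $\beta(t)$ over the slots with $j\in P(t)$ and $c_j(t)\ge\beta(t)$. If $\mathsf{OPT}$ processes $j$ in slots $o_1<\dots<o_{w_j}$, then*

$$
\max\{\rho_jN,\ \Pi\}\le\frac{\rho_jD_j(\mathsf{OPT})}{\ell}+\sum_{k=1}^{w_j}\beta\big(\varphi_j(o_k)\big).
$$

Slowing the clocks increases the total of the highest prices by a factor of at most $\ell$.

**Lemma 7.** *Let $\tilde\beta(t)=\max\{\beta_j(\varphi_j(t)):a_j\le t\}$, or $0$ if no job has arrived by slot $t$. Then*

$$
\sum_t\tilde\beta(t)\le\frac{\ell}{L}\sum_tE(R(t)).
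$$

The last lemma concerns only the input. It says that a large overflow of young jobs is expensive for $\mathsf{OPT}$.

**Lemma 8.** *If $B=qK$ for an integer $q\ge1$, then $\sum_tE(Y(t))\le D_{\mathsf{OPT}}/(2q-1)$.*

*Proof of Theorem 4.* Let $N_j$ and $\Pi_j$ be the quantities of Lemma 6 for $\beta=\beta_j$. Then

$$
\begin{aligned}
D_{\mathcal A}
&\overset{(a)}{\le}\sum_j s_j\,(\rho_jN_j+\Pi_j)\\
&\overset{(b)}{\le}\frac2\ell D_{\mathsf{OPT}}+2\sum_t\sum_{j\in P_{\mathsf{OPT}}(t)}s_j\,\beta_j(\varphi_j(t))\\
&\overset{(c)}{\le}\frac2\ell D_{\mathsf{OPT}}+\frac{2\ell K}{L}\sum_tE(R(t))\\
&\overset{(d)}{\le}\frac2\ell D_{\mathsf{OPT}}+\frac12\Big(\sum_tE(Y(t))+D_{\mathcal A}\Big)\\
&\overset{(e)}{\le}\frac2\ell D_{\mathsf{OPT}}+\frac{D_{\mathsf{OPT}}}{2(2\ell-5)}+\frac12D_{\mathcal A}.
\end{aligned}
$$

For $(a)$, use the first expression in (2). The unfunded jobs contribute at most $\sum_jh_jN_j$, and by Lemma 5 the funded jobs contribute at most $\sum_js_j\Pi_j$. Inequality $(b)$ is Lemma 6, and $(c)$ follows from $s(P_{\mathsf{OPT}}(t))\le K$ and Lemma 7. For $(d)$, use $L=4\ell K$, inequality (3), and the second expression in (2). Finally, $(e)$ is Lemma 8 with $q=\ell-2$.

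Rearranging, and using $2\ell-5\ge\ell$, we get

$$
D_{\mathcal A}\le\Big(\frac4\ell+\frac1{2\ell-5}\Big)D_{\mathsf{OPT}}\le\frac5\ell D_{\mathsf{OPT}}.
$$

The flow time statement follows from (1) with $\ell=5$. ∎

*Proof of Lemma 5.* Let $C$ be the set of funded jobs not selected in step 1, and let $C'\subseteq C$ be those not selected in step 2 either. We may assume that $C'\ne\emptyset$.

If $C'_{>\lambda}$ is non-empty, then all jobs selected in step 2 have density above $\lambda$, and their total need is at least $B$. Hence $s(C'_{>\lambda})\le(s(C_{>\lambda})-B)^+$ for every $\lambda$. Integrating gives $h(C')\le E(C)$.

Let $j^\star$ be the latest job of $C$. By monotonicity, $E(C)\le L\beta_{j^\star}(t)$. The jobs selected in step 1 have total need at least $L$. They are all later than $j^\star$, so each has price at least $\beta_{j^\star}(t)$. ∎

*Proof of Lemma 6.* Shift time so that $a_j=0$. Choose any slot $u_k$ in each window $I_k$, and let $y_k=\min\{c_j(u_k),\beta(u_k)\}$.

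It suffices to bound $\sum_ky_k$ for every such choice. Indeed, the choice $u_k=t_k$ gives $\Pi\le\sum_ky_k$. If instead $u_k$ is the last slot of $I_k$ with $c_j<\beta$, in every window that has such a slot, then $\rho_jN\le\sum_ky_k$.

Let $k^\star$ be the largest $k$ with $u_k<\varphi_j(o_k)$, and let $k^\star=0$ if there is none. Since $\beta$ is non-increasing,

$$
y_k\le\beta(u_k)\le\beta(\varphi_j(o_k))\qquad\text{for }k>k^\star. \tag{4}
$$

Suppose that $k^\star\ge1$, and write $u=u_{k^\star}$. For every $k$,

$$
y_k\le(u_k-t_{k-1})\min\{\rho_j,\beta(u_k)\}\le\sum_{\tau=t_{k-1}+1}^{u_k}\min\{\rho_j,\beta(\tau)\}.
$$

These ranges of $\tau$ are disjoint, so

$$
\ell\sum_{k\le k^\star}y_k\le\ell\sum_{\tau=0}^{u}\min\{\rho_j,\beta(\tau)\}=\sum_{t=0}^{\ell(u+1)-1}\min\{\rho_j,\beta(\varphi_j(t))\}.
$$

Since $u<\lfloor o_{k^\star}/\ell\rfloor$, every slot in the last sum precedes $o_{k^\star}$. In such a slot, $\mathsf{OPT}$ either keeps $j$ waiting, or gives it its $k$-th unit for some $k<k^\star$. Bounding the summand by $\rho_j$ in the first case and by $\beta(\varphi_j(t))$ in the second, we get

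$$
\ell\sum_{k\le k^\star}y_k\le\rho_jD_j(\mathsf{OPT})+\sum_{k<k^\star}\beta(\varphi_j(o_k)).
$$

Divide by $\ell$ and add (4). ∎

*Proof of Lemma 7.* Fix $\lambda\ge0$. Since $\beta_j$ is non-increasing, the slots $t\ge a_j$ with $\beta_j(t)>\lambda$ form a possibly empty interval $[a_j,a_j+n_j)$. In each of these slots, $E(R(t))/L>\lambda$. The slots $t\ge a_j$ with $\beta_j(\varphi_j(t))>\lambda$ form the interval $[a_j,a_j+\ell n_j)$.

Split the union of the intervals $[a_j,a_j+n_j)$ into maximal intervals. If $[a_j,a_j+n_j)$ is non-empty and lies in the maximal interval $[x,x+n)$, then

$$
a_j+\ell n_j\le x+\ell(a_j-x+n_j)\le x+\ell n.
$$

So $[a_j,a_j+\ell n_j)\subseteq[x,x+\ell n)$. It follows that

$$
\big|\{t:\tilde\beta(t)>\lambda\}\big|\le\ell\,\big|\{t:E(R(t))/L>\lambda\}\big| .
$$

Integrate over $\lambda$. ∎

*Proof of Lemma 8.* Let $G(n)=\sum_{k\ge1}(n-kK)^+$, so that $G(n+1)-G(n)=\lfloor n/K\rfloor$ for integers $n\ge0$. Fix $\lambda\ge 0$ and let $y(t)=s(Y(t)_{>\lambda})$. We claim that

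$$
\sum_tG(y(t))\le\sum_{j:\rho_j>\lambda}s_jD_j(\mathsf{OPT}). \tag{5}
$$

Keep only the jobs of density above $\lambda$, and replace each job $j$ by $s_j$ single-server copies. Each copy is processed in the slots in which $\mathsf{OPT}$ processes $j$. The right side of (5) is the total waiting time of the copies.

Let $n_x$ be the current number of copies with remaining size at least $x$, and consider the potential function

$$
\Phi=\sum_{x\ge1}G(n_x).
$$

It is zero initially and at the end. It equals the waiting time of shortest-first scheduling of the remaining copies on $K$ servers, and so is a residual optimum in the sense of [17].

*Arrivals.* Insert the copies one at a time. A copy of size $w$ that arrives at slot $a$ increases $\Phi$ by $\sum_{x=1}^w\lfloor n_x/K\rfloor$. Every earlier copy that is young at slot $a+x-1$ has remaining size at least $x$ at this moment. Hence the $i$-th copy to arrive among those young at slot $t$ contributes at least $\lfloor(i-1)/K\rfloor$ through its term $x=t-a+1$. The total increase of $\Phi$ is thus at least $\sum_tG(y(t))$.

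*Processing.* Suppose that $n$ copies remain in a slot and $m\le K$ of them are processed. If $m_x$ of the processed copies have remaining size exactly $x$, then $n_x$ falls by $m_x$. So $\Phi$ falls by

$$
\sum_{x\ge1}\ \sum_{i=n_x-m_x}^{n_x-1}\lfloor i/K\rfloor .
$$

Since $n_x-m_x\ge n_{x+1}$, this sum runs over $m$ distinct values $i\in\{0,\dots,n-1\}$. It is therefore at most

$$
G(n)-G(n-m)\le G(n)-G\big((n-K)^+\big)=(n-K)^+\le n-m,
$$

which is the number of copies that wait in the slot. This proves (5).

By convexity of $k\mapsto(y-kK)^+$,

$$
G(y)\ge\sum_{k=1}^{2q-1}(y-kK)^+\ge(2q-1)(y-qK)^+.
$$

Substitute this in (5) and integrate over $\lambda$. The right side integrates to $\sum_js_j\rho_jD_j(\mathsf{OPT})=D_{\mathsf{OPT}}$. ∎

*Discussion:* The two expressions for the waiting time in (2) have different roles. The first is what the algorithm sees and controls. The second depends on the unknown sizes and is used only in the analysis, where it shows that high prices are caused either by the input or by the algorithm's own earlier delays. The extra servers make the coefficient of the latter smaller than $1$.

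## 6 Few Extra Servers

**Credit** sets aside at least $3K$ servers for dense jobs, which is too costly if $M$ is close to $K+s_{\max}$. In this section all jobs compete for the same servers at one common price.

### 6.1 Algorithm Auction

Fix $0<\varepsilon\le1$. In this section, let

$$
\delta=\varepsilon/4,\qquad L=\lceil(1+\varepsilon)K\rceil,\qquad M=L+s_{\max}-1.
$$

The algorithm sets a price $b(t)\ge0$ in each slot. For $j\in R(t)$, let $m_j(t)=\min_{a_j\le\tau<t}b(\tau)$ be the lowest price that $j$ has seen, with $m_j(a_j)=\infty$. The *limit* and the *bid* of $j$ are

$$
\theta_j(t)=\max\{\rho_j,(1+\delta)m_j(t)\},\qquad x_j(t)=\min\{c_j(t),\theta_j(t)\}.
$$

Note that $\rho_j\le x_j(t)\le\theta_j(t)$.

The *demand* at a price $\lambda>0$ is

$$
Z_t(\lambda)=\sum_{j\in R(t):\,x_j(t)\ge\lambda}s_j\;+\;\frac\delta\lambda\sum_{j\in R(t):\,x_j(t)<\lambda\le\theta_j(t)}h_j .
$$

The second sum accounts for jobs that would accept the price but do not yet have the credit. Since $\delta h_j/\lambda\le s_j$ for $\lambda\ge\rho_j$, the function $Z_t$ is non-increasing. It is left-continuous, equals $s(R(t))$ for small $\lambda$, and tends to $0$ as $\lambda\to\infty$.

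**Algorithm Auction.** In slot $t$, do the following.

1. If $s(R(t))<L$, set $b(t)=0$. All remaining jobs *win*.
2. Otherwise, set $b(t)=\max\{\lambda:Z_t(\lambda)\ge L\}$. All jobs with $x_j(t)>b(t)$ win. Jobs with $x_j(t)=b(t)$ are then added to the winners one at a time, until the winners have total need at least $L$ or no such job is left.
3. Process the winners. Then go through the other remaining jobs, the *losers*, in any order, and process each one that fits on the idle servers.

In step 2, the jobs with $x_j(t)>b(t)$ have total need below $L$, because $Z_t(\lambda)<L$ for all $\lambda>b(t)$. Hence the winners fit on $M$ servers. By step 3, some job is processed whenever $R(t)\ne\emptyset$, so all jobs depart.

**Theorem 9.** *Let $0<\varepsilon\le1$. For arbitrary sizes and weights, and needs at most $s_{\max}\le K$, the non-clairvoyant algorithm **Auction** with $\lceil(1+\varepsilon)K\rceil+s_{\max}-1$ servers satisfies*

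$$
D_{\mathbf{Auction}}\le165\,\varepsilon^{-3}D_{\mathsf{OPT}}.
$$

### 6.2 Proof for Theorem 9

Write $\mathcal A$ for **Auction**. The first lemma bounds the waiting time by the prices, and the second bounds the prices by $\mathsf{OPT}$.

**Lemma 10.** *The losers of slot $t$ have total weight at most $Hb(t)$, where $H=\frac{1+\delta}{\delta}\big(\frac L\delta+M\big)$.*

*Proof.* We use induction on $t$. If $b(t)=0$ there are no losers, so let $b(t)>0$. Every loser has $x_j(t)\le b(t)$.

Consider first the losers with $\theta_j(t)>b(t)$. For $\lambda$ slightly above $b(t)$, they all appear in the second sum of $Z_t(\lambda)$, and $Z_t(\lambda)<L$. Their total weight is thus at most $Lb(t)/\delta$.

Every other loser has $\rho_j\le b(t)$ and $m_j(t)\le b(t)/(1+\delta)$. If there is such a loser, let $\tau<t$ be the latest slot with $b(\tau)\le b(t)/(1+\delta)$. All these losers belong to $R(\tau)$. Those that won at $\tau$ have total need at most $M$, and so have total weight at most $Mb(t)$. Those that lost at $\tau$ have total weight at most $Hb(t)/(1+\delta)$, by induction.

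The three bounds add up to $\big(L/\delta+M+H/(1+\delta)\big)b(t)=Hb(t)$. ∎

**Lemma 11.** $\displaystyle\big(L-(1+\delta)^2K\big)\sum_tb(t)\le(1+\delta)D_{\mathsf{OPT}}.$

*Proof.* Let $X(t)$ be the set of winners of slot $t$, and let

$$
V(t)=\{j\in R(t):x_j(t)<b(t)\le\theta_j(t)\}.
$$

If $b(t)>0$, then either $s(X(t))\ge L$, or $X(t)$ contains every job that bids at least $b(t)$. Since $Z_t(b(t))\ge L$, in both cases

$$
Lb(t)\le b(t)\,s(X(t))+\delta\,h(V(t)). \tag{6}
$$

This also holds when $b(t)=0$.

Fix a job $j$ that $\mathsf{OPT}$ processes in slots $o_1<\dots<o_{w_j}$, and let

$$
\Gamma_j=\rho_jD_j(\mathsf{OPT})+(1+\delta)\sum_kb(o_k).
$$

We show that

$$
\rho_j\,\big|\{t:j\in V(t)\}\big|\le\Gamma_j\qquad\text{and}\qquad\sum_{t:\,j\in X(t)}b(t)\le\Gamma_j. \tag{7}
$$

*First inequality.* Let $\beta(t)=(1+\delta)\min_{a_j\le\tau\le t}b(\tau)$. This function is non-increasing and at most $(1+\delta)b(t)$. If $j\in V(t)$, then $\rho_j\le c_j(t)=x_j(t)<b(t)\le\theta_j(t)$. Hence $b(t)\le(1+\delta)m_j(t)$, and so $c_j(t)<b(t)\le\beta(t)$. The inequality now follows from Lemma 6 with $\ell=1$.

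*Second inequality.* For the window $I_k=(t_{k-1},t_k]$, let $\pi_k=b(t_k)$ if $j$ wins at $t_k$, and $\pi_k=0$ otherwise. Then

$$
\pi_k\le x_j(t_k)=\min\{\rho_j|I_k|,\ \theta_j(t_k)\}.
$$

Suppose that $\mathcal A$ does not process $j$ in a slot $\tau$ with $a_j\le\tau<t_k$. Then $j$ lost at $\tau$, so $b(\tau)\ge\rho_j$. Also $b(\tau)\ge m_j(t_k)$. Therefore

$$
\pi_k\le\theta_j(t_k)\le(1+\delta)\,b(\tau). \tag{8}
$$

There are three kinds of windows.

1. *$I_k$ contains one of the slots $o_i$.* Charge $\pi_k$ to the last such slot $o_i$. Either $o_i=t_k$ or (8) applies, and in both cases $\pi_k\le(1+\delta)b(o_i)$.
2. *$I_k$ contains no $o_i$ and lies before $o_{w_j}$.* Then $\mathsf{OPT}$ keeps $j$ waiting throughout $I_k$, and $\pi_k\le\rho_j|I_k|$. These windows contribute at most $\rho_jD_j(\mathsf{OPT})$ in total.
3. *$I_k$ lies after $o_{w_j}$.* If such a window exists, then every $o_i$ lies in some window. There are $w_j$ windows and $w_j$ slots $o_i$, so the slots $o_i$ not charged in case 1 are at least as many as the windows of this kind. An uncharged $o_i$ is not the last slot of its window, so $\mathcal A$ does not process $j$ in it. By (8), we can charge each window of this kind to its own uncharged slot $o_i$, with $\pi_k\le(1+\delta)b(o_i)$.

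No slot $o_i$ is charged twice, which proves (7).

Since $\mathsf{OPT}$ has $K$ servers, $\sum_js_j\Gamma_j\le D_{\mathsf{OPT}}+(1+\delta)K\sum_tb(t)$. Summing (6) over $t$ and using (7), we get

$$
L\sum_tb(t)\le(1+\delta)\Big(D_{\mathsf{OPT}}+(1+\delta)K\sum_tb(t)\Big).\qquad∎
$$

*Proof of Theorem 9.* We have $(1+\delta)^2\le1+9\varepsilon/16$, so $L-(1+\delta)^2K\ge7\varepsilon K/16$. Lemma 11 gives $\sum_tb(t)\le3D_{\mathsf{OPT}}/(\varepsilon K)$. Since $L\le2K$ and $M\le3K$, we have $H\le55K/\varepsilon^2$. Only losers wait, so by (2) and Lemma 10,

$$
D_{\mathcal A}\le H\sum_tb(t)\le165\,\varepsilon^{-3}D_{\mathsf{OPT}}.\qquad∎
$$

**Corollary 12.** *Let $\mu(K,M)$ be the optimal competitive ratio for weighted waiting time of deterministic non-clairvoyant algorithms with $M\ge K$ servers, over inputs with arbitrary needs in $\{1,\dots,K\}$.*

1. *$\mu(K,M)$ is finite if and only if $M\ge2K$.*
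2. *For every fixed $\varepsilon>0$, $\mu(K,M)=\Theta(K/M)$ whenever $M\ge(2+\varepsilon)K$.*
3. *For $M\ge25K$, $\;2K/M\le\mu(K,M)\le\min\{1,\,30K/M\}$.*

*Proof.* The lower bounds are Theorem 1. Theorem 9 with $\varepsilon=1/K$ uses at most $2K$ servers, which gives the first part. Theorem 4 with $\ell=\lfloor M/(5K)\rfloor$ gives the third part. For $(2+\varepsilon)K\le M<25K$, Theorem 9, applied with $\min\{\varepsilon,1\}$, gives a ratio that depends only on $\varepsilon$. This completes the second part. ∎

*Discussion:* In **Auction**, a job always bids at least its density, so dense jobs are served without any reserved servers. A job bids more than its density only up to roughly the lowest price that it has seen. Together, these rules ensure that making up for a lost slot costs at most $1+\delta$ times what that slot would have cost. This is why a small surplus of servers suffices.

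## 7 Conclusions

We considered how many servers an online algorithm needs to match the offline optimum for multi-server jobs. With free preemption and migration, a constant factor suffices for arbitrary sizes, needs and weights, and the sizes need not be known. Further servers reduce the waiting time ratio at the optimal rate $K/M$. Without migration, no constant factor suffices for deterministic algorithms.

Three questions remain. The first is the exact constant for ratio $1$, and in particular whether $2K$ servers suffice, as they do for unit sizes and weights [5]. The second is whether $O(K\log\log K)$ servers suffice without migration when weights are equal and sizes are known. Finally, both of our algorithms may preempt a job many times, and it would be useful to obtain the same guarantees with few preemptions.

## Appendix: Proof of Theorem 2

Let $r$ be the largest integer with $(r+3)2^{r-1}\le\log_2K+2$, so that $r=\Omega(\log\log K)$. Define $x_1=2^r$ and $x_i=8x_{i-1}^2$. Then $8x_i=2^{(r+3)2^{i-1}}$, so $x_1,\dots,x_r$ are powers of $2$ and are at most $K/2$.

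**Input.** Round $i$ arrives at slot $i$. It consists of $x_i$ jobs of weight $1$, size $x_i$ and need $K/(2x_i)$. Each round thus has total need $K/2$. Let $\sigma_i$ be the input made of the first $i$ rounds.

**Offline cost.** On $\sigma_i$, process round $i$ immediately on half of the $K$ servers. Process rounds $1,\dots,i-1$ one after another on the other half. The waiting time is $0$ for $i=1$. For $i\ge2$, it is at most

$$
\Big(\sum_{k<i}x_k\Big)^2\le4x_{i-1}^2=\frac{x_i}{2}.
$$

**Online behaviour.** Suppose that $F_{\mathcal A}\le F_{\mathsf{OPT}}$ on all inputs. By (1), $D_{\mathcal A}\le x_i/2$ on $\sigma_i$. So at least half of the jobs of round $i$ never wait. These jobs occupy at least $K/4$ servers for $x_i$ consecutive slots, starting with slot $i$.

Every job of an earlier round has size at least $2^r\ge r$, so it is still in the system at slot $i\le r$. Suppose that one of the occupied servers had been used before slot $i$. The job that used it cannot migrate, so it would wait for at least $x_i$ slots. This contradicts $D_{\mathcal A}\le x_i/2$.

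Hence, on $\sigma_i$, algorithm $\mathcal A$ uses at least $K/4$ servers for the first time in slot $i$. Its decisions up to slot $i$ are the same on $\sigma_i$ and on $\sigma_r$. On $\sigma_r$ it therefore uses at least $rK/4=\Omega(K\log\log K)$ servers. ∎
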